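# False discovery rate inflation in cross-weighted multiple testing with Grenander weights

Claude

*Autonomous unpublished manuscript*

## Summary

Independent Hypothesis Weighting (IHW) learns p-value weights from covariates on held-out folds and passes them to the Benjamini–Hochberg procedure. The weighting scheme recommended by Ignatiadis and Huber (2021) fits a Grenander estimator in each covariate bin and solves a linear program. Its control of the false discovery rate (FDR) has rested on asymptotics and simulations. We show that this scheme, without optional regularization, does not control the FDR, even for independent p-values and randomly assigned folds. With five folds and at least five bins, it fails under the global null at every sufficiently small level $\alpha$, once the number of tests is large. With five folds, at least three bins and any $\alpha\le0.1$, there are alternatives for which its FDR exceeds $1.03\alpha$. For any fixed number $K\ge2$ of folds, its worst-case FDR over independent p-values and all numbers of tests and bins is $(1+o(1))\,\alpha\log(1/\alpha)$ as $\alpha\to0$. To first order, no cross-weighting scheme can do worse. At least half of this value is attained asymptotically within the conditional two-groups model. The examples with unbounded inflation use non-concave alternative distributions that depend on $\alpha$ and on the number of tests.

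**Keywords:** Benjamini–Hochberg, cross-weighting, false discovery rate, Grenander estimator, Independent Hypothesis Weighting

## 1 Introduction

Large screening studies often supply a covariate $X_i$ with each p-value $P_i$, $i=1,\dots,m$. The weighted Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg, 1995; Genovese et al., 2006) uses such information through weights $W_i\ge0$ with average one:

$$
\text{Reject } i\iff P_i\le \frac{\alpha R W_i}{m},\qquad R=\max\Big\{r\in\mathbb N_{\ge0}:\#\{i:P_i\le \alpha rW_i/m\}\ge r\Big\}. \tag{1}
$$

IHW learns the weights by cross-weighting. The hypotheses are split into $K$ folds, and the weights in each fold are computed without that fold's p-values. Ignatiadis and Huber (2021, Theorem 1) prove FDR control under independence if, in addition, the values of all rejectable p-values are hidden from the learner. This condition is called $\tau$-censoring.

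Their recommended scheme does use the small p-values, since it estimates the p-value distribution in each covariate bin by a least concave majorant. They point out this gap and report that the scheme controls the FDR in their experiments. We ask how far the finite-sample guarantee can be extended to it.

A small example shows the difficulty. The linear program that sets the weights tends to place a bin's threshold exactly at a p-value observed in another fold. Suppose that $K=5$ and that the only two very small p-values fall in the same bin but in different folds. At $r$ discoveries, each then typically faces a cutoff of about $0.8r$ times the other. If their ratio lies between $0.8$ and $1.25$, neither passes at $r=1$, but both pass at $r=2$. Each weight is independent of its own p-value, and yet the two hypotheses bring about each other's rejection.

### 1.1 Main results

All our examples have independent p-values, uniform nulls and random folds.

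- For $K\ge4$, enough bins and small $\alpha$, the scheme exceeds its level under the global null. A single non-null with a concave distribution function produces an excess proportional to $\alpha$ (Theorem 1).
- For $K\ge2$ and at least three bins, it exceeds its level for suitable alternatives at every $\alpha\le0.1$ (Theorem 2).
- For fixed $K\ge2$, its worst-case FDR is asymptotic to $\alpha\log(1/\alpha)$ as $\alpha\to0$ (Theorem 3). Thus even a guarantee of the form $\mathrm{FDR}\le C\alpha$ is impossible.

### 1.2 Related work

The scheme originates with Ignatiadis et al. (2016), and $\tau$-censoring with Li and Barber (2019). Asymptotic guarantees for learned weights, under conditions ensuring enough signal, are given by Durand (2019) and Ignatiadis and Huber (2021, Proposition 1).

The closest negative result is M. Sklar's example in Supplement S1.3 of the latter paper. It has four nulls, two folds and a weighting rule built for the purpose, and its FDR is $\alpha+\alpha^2(1-\alpha)/4$. Here the rule is the published one and the folds are random, so we can choose only the distribution of the data.

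The rate $\alpha\log(1/\alpha)$ is due to Su (2018), who showed that it is the worst case for unweighted BH when the nulls are independent and the non-null p-values may be chosen after seeing them. Our upper bound applies his argument fold by fold; Ignatiadis et al. (2024) use his result for weights independent of the null p-values. Our lower bound also borrows his aim of making the number of discoveries just large enough to reject the smallest null. In our setting the non-nulls are independent of the nulls, and the main work is to make the linear program produce this response.

Ignatiadis et al. (2026, Theorem 3.4) dispense with censoring for suitably normalized leave-one-out weights that are non-increasing in every p-value. Grenander weights lack this monotonicity. Mostow et al. (2026) note a similar non-monotonicity of the support line procedure of Soloff et al. (2024), which also rests on the Grenander estimator. Dobriban (2026) and Lei (2026) exhibit failures of BH for correlated Gaussian tests, where the dependence comes from the data rather than from the procedure.

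### 1.3 Outline

Section 2 defines the procedure, bounds its FDR and describes its limit for large $m$. Section 3 treats concave p-value distributions, including the global null. Section 4 constructs the worst case, and Section 5 discusses the consequences. Longer proofs are in the Supplement.

## 2 Cross-weighting with Grenander weights

The covariates take values in $[G]=\{1,\dots,G\}$, whose elements we call bins. The folds $I_1,\dots,I_K$, $K\ge2$, are drawn independently of the data, either by independent uniform labels or as a uniformly random balanced partition. Throughout, $\alpha\in(0,1)$ and

$$\kappa=1-1/K .$$

With $V$ the number of rejected nulls, $\mathrm{FDR}=\mathbb E[V/(R\vee1)]$.

**Definition 1** (IHW-BH-Grenander). For fold $\ell$, let $n_{g\ell}=\#\{i\in I_\ell:X_i=g\}$. Let $\widehat F_g^{-\ell}$ be the least concave majorant of the empirical distribution function of $\{P_i:i\notin I_\ell,\ X_i=g\}$. Solve

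$$
\max_{t\in[0,1]^G}\ \sum_g n_{g\ell}\widehat F_g^{-\ell}(t_g)\quad\text{subject to}\quad \sum_g n_{g\ell}t_g\le\alpha\sum_g n_{g\ell}\widehat F_g^{-\ell}(t_g). \tag{2}
$$

For $i\in I_\ell$, set $W_i=|I_\ell|\,t_{X_i}/\sum_g n_{g\ell}t_g$, or $W_i=1$ if the denominator vanishes. Then apply (1).

This is the scheme of Ignatiadis and Huber (2021, Section 4.2 and Supplement S4.1) with their choices $\widehat\pi_0\equiv1$ and no total variation constraint. Ties and empty bins may be handled by any rule that ignores the in-fold p-values. They matter with vanishing probability in our examples.

**Assumption 1** (Independence). The pairs $(P_i,X_i)$ are independent. For each null $i$, $P_i$ is super-uniform and independent of $X_i$.

This implies the distributional assumption of their Theorem 1. We also consider their *conditional two-groups model*, in which the triples (p-value, covariate, null status) are i.i.d. and null p-values are uniform given the covariate. It satisfies Assumption 1 conditionally on the set of nulls.

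### 2.1 A finite-sample upper bound

Nonnegative weights are *honest* if, within each fold, they average to one and depend only on the covariates and the out-of-fold p-values. Those of Definition 1 are honest.

**Proposition 1** (Upper bound for honest weights). Under Assumption 1, procedure (1) with any honest weights satisfies $\mathrm{FDR}\le\alpha\{1+\log(K/\alpha)\}$.

*Proof.* We use the weighted Simes inequality, which is FDR control of weighted BH under the global null (Genovese et al., 2006; Blanchard and Roquain, 2008). It concerns independent super-uniform $P_i$ and constants $w_i\ge0$ with $\sum w_i\le1$. The probability that, for some $k\ge1$, at least $k$ indices satisfy $P_i\le ckw_i$ is at most $c$.

Condition on the folds, the covariates and the p-values outside $I_\ell$. Let $V_\ell$ count the false discoveries in $I_\ell$ and put $a_\ell=\alpha|I_\ell|/m$. If $V_\ell/(R\vee1)>s$, then $V_\ell\ge1$ nulls satisfy $P_i\le(a_\ell/s)V_\ell W_i/|I_\ell|$. This has probability at most $a_\ell/s$. Hence

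$$\mathbb E\Big[\frac{V_\ell}{R\vee1}\Big]\le\int_0^1\min(1,a_\ell/s)\,ds=a_\ell\{1+\log(1/a_\ell)\}.$$

Sum over $\ell$, using concavity and $\sum_\ell a_\ell=\alpha$. ∎

### 2.2 The limit for a large number of tests

Our examples place finitely many non-nulls on the scale of the smallest null p-values. We call $Y_i=mP_i/(\alpha G)$ the *position* of hypothesis $i$.

**Specification 1** (Designs). A design is a finite list of pairs $(g_j,f_j)$, where $g_j\in[G]$ and $f_j$ is a probability density with bounded support in $[0,\infty)$. For large $m$ it defines two models.

- *Fixed version.* Hypothesis $j$ is non-null, with $X_j=g_j$ and $Y_j\sim f_j$. The remaining hypotheses are null.
- *Mixture version.* Each hypothesis is a non-null drawn from entry $j$ with probability $1/m$, for each $j$, and is null otherwise.

Hypotheses are independent, and null pairs are uniform on $[0,1]\times[G]$.

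The fixed version satisfies Assumption 1. The mixture version is a conditional two-groups model.

**Definition 2** (Limit experiment). Each bin carries an independent Poisson process of nulls on $(0,\infty)$ with rate $\alpha$. Each design entry adds one point in the fixed version, and a Poisson(1) number of independent points in the mixture version. All points receive independent uniform fold labels. The points in bin $g$ and fold $\ell$ form the *cell* $(g,\ell)$.

Fold $\ell$ *sees* the points of the other folds. Let $N_g^{-\ell}(u)$ count those in bin $g$ and in $[0,u]$, and let $C_g^{-\ell}$ be its least concave majorant. Fold $\ell$ solves

$$
\max_{u\in[0,\infty)^G}\ \sum_g C_g^{-\ell}(u_g)\quad\text{subject to}\quad \kappa\sum_g u_g\le\sum_g C_g^{-\ell}(u_g). \tag{3}
$$

With $U=\sum_gu_g$, the *share* of cell $(g,\ell)$ is $s_{g\ell}=u_g/U$, or $1/G$ if $U=0$. A point at $y$ in that cell is *counted at level* $r$ if $y\le rs_{g\ell}$. Let $Q(r)$ be the number of points counted, and $R$ the largest integer with $Q(R)\ge R$. The points counted at level $R$ are rejected. We write $\mathrm{FDR}_\infty$ for the resulting FDR.

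Program (3) has a simple solution. Each majorant consists of linear pieces, or *faces*. The faces have finite lengths and slopes decreasing to $\kappa\alpha$, because $N_g^{-\ell}(u)-\kappa\alpha u$ is $o(u)$ and unbounded above. For $\lambda>\kappa\alpha$, the faces steeper than $\lambda$ end at the smallest maximizer of $N_g^{-\ell}(u)-\lambda u$. Almost surely, all slopes seen by a fold are distinct and differ from $\kappa$.

By concavity, the solution takes the faces of all bins in order of decreasing slope, until their total rise equals $\kappa$ times their total length. If every slope is below $\kappa$, then $U=0$. We call this the *greedy rule*.

**Lemma 1** (Convergence). For either version of any design, the FDR of IHW-BH-Grenander converges to $\mathrm{FDR}_\infty$ as $m\to\infty$.

The proof, in Supplement S1, also covers the null-proportion adaptive variant IHW-Storey. All lower bounds below therefore hold for that variant too.

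## 3 Loss of FDR control under concave p-value distributions

The Grenander estimator is designed for concave distribution functions, so we begin with that case.

**Theorem 1** (Failure under the global null and with one non-null). Fix $K\ge4$ and $G\ge2$, and put

$$\Delta=\frac GK-\frac{4\kappa^2}{1+2\kappa}.$$

Let the hypotheses be independent, with null pairs uniform on $[0,1]\times[G]$. As $\alpha\to0$, IHW-BH-Grenander satisfies the following.

(a) If all hypotheses are null, then
$$\lim_{m\to\infty}\mathrm{FDR}\ \ge\ \alpha+\frac{\Delta}{2\kappa}\,\alpha^2+o(\alpha^2).$$

(b) If there is one non-null, in bin 1 and with p-value uniform on $[0,\alpha G/(\kappa m)]$, then
$$\lim_{m\to\infty}\mathrm{FDR}\ \ge\ \Big(1+\frac{\Delta}{2G}+o(1)\Big)\alpha .$$

For $K=5$ we have $\Delta=G/5-64/65$, which is positive for all $G\ge5$. With $G=40$, the coefficient of $\alpha^2$ in (a) exceeds $4.38$, compared with $1/4$ in Sklar's example. The limiting factor in (b) then exceeds $1.087$.

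The model in (a) does not change with $m$. The asymptotic guarantee of Ignatiadis and Huber (2021) assumes enough signal to exclude the global null, and (a) shows that its conclusion fails there.

The excess comes from the pairs described in the introduction. Each bin offers a chance of order $\alpha^2$ for such a pair, while the opposing effects stay bounded as $G$ grows. Supplement S2 gives the calculation.

## 4 The worst-case FDR

Allowing non-concave alternatives gives failures at conventional levels and determines the worst case.

**Theorem 2** (Failure at every level up to 0.1). For each $K\ge2$ there is $c_K>0$ with the following property. For every $G\ge3$ and $\alpha\le0.1$, the fixed version of some design gives IHW-BH-Grenander an FDR above $(1+c_K)\alpha$ for all large $m$. One may take $c_5=0.03$.

Let $\mathrm{FDR}^{\mathrm{ind}}(\alpha,G)$ be the supremum of the procedure's FDR over all $m$ and all distributions satisfying Assumption 1. Let $\mathrm{FDR}^{\mathrm{mix}}(\alpha,G)$ be the supremum over all $m$ and all conditional two-groups models.

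**Theorem 3** (Sharp logarithmic inflation). Fix $K\ge2$. There are constants $c_{G,K}$, positive for $G\ge K+1$ and tending to 1 as $G\to\infty$, such that

$$
\liminf_{\alpha\to0}\frac{\mathrm{FDR}^{\mathrm{ind}}(\alpha,G)}{\alpha\log(1/\alpha)}\ge c_{G,K},\qquad 
\liminf_{\alpha\to0}\frac{\mathrm{FDR}^{\mathrm{mix}}(\alpha,G)}{\alpha\log(1/\alpha)}\ge \frac{c_{G,K}}2 .
$$

Together with Proposition 1, this gives

$$\sup_G\ \mathrm{FDR}^{\mathrm{ind}}(\alpha,G)=(1+o(1))\,\alpha\log(1/\alpha)\qquad(\alpha\to0).$$

### 4.1 The key construction: folds that choose different bins

The obstacle to large inflation is that random folds see nearly the same data. We get around it by making program (3) almost indifferent between several bins. The design has four kinds of non-nulls.

- *Decoys* create one long face in each of $M$ bins, all with slope close to a number $\lambda$. Sampling noise decides which face is steepest for a given fold, and that bin receives almost all the fold's weight.
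- *Ballast*, in a further bin, supplies the slack in (3) that is spent on the long face. With high probability, neither ballast nor decoys are rejected.
- *Sensors* are extremely small p-values in the $M$ bins. If a fold has not chosen a bin, its threshold there can sit at a null p-value from another fold. The larger that null p-value, the more sensors are counted.
- *Rungs*, in the ballast bin, are counted from prescribed levels onwards. They turn a small change in the sensor count into a large change in $R$.

As the numbers of decoys and ballast points grow, the following experiment remains.

**Definition 3** (Reduced experiment). Fix $M\ge2$ and $\lambda\in(\kappa\alpha,\kappa)$, and put $\beta=\lambda/\kappa$. Take a finite list of sensors, each with a bin in $[M]$ and a random value $p$, and a finite list of rungs, each with a random value $\rho$. The values are independent, positive and bounded, and have densities. In the mixture version, each entry is replaced by a Poisson(1) number of independent copies. Sensors receive independent uniform fold labels.

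Nulls are as in Definition 2. Let $\xi_{g\ell}$ maximize $N_g^{-\ell}(u)-\lambda u$, counting nulls only.

Independently of all this, fold $\ell$ *picks* the bin $\pi(\ell)=\arg\max_{g\le M}Z_{g\ell}$. The rows $(Z_{g1},\dots,Z_{gK})$ are i.i.d. centered Gaussian vectors with unit variances and common correlation

$$
\varrho=\frac{(K-1)^2\alpha-\beta}{(K-1)\{\beta+(K-1)\alpha\}}\quad\text{(fixed)},\qquad \varrho=\frac{K-2}{K-1}\quad\text{(mixture)}. \tag{4}
$$

Nulls in the cells $(\pi(\ell),\ell)$ are called *live*. At level $r>0$ we count:

1. live nulls at positions at most $r$;
2. rungs with $\rho\le r$;
3. sensors in each cell $(g,\ell)$ for which $\pi(\ell)=g$ or $p\le r\xi_{g\ell}$.

Rejections follow from the count $Q(r)$ as in Definition 2. We write $\mathrm{FDR}_{\mathrm{red}}$ for the FDR.

**Lemma 2** (Realizing the reduced experiment). For every reduced experiment and every $G\ge M+1$, there is a sequence of designs, taken in the same version, with $\mathrm{FDR}_\infty\to\mathrm{FDR}_{\mathrm{red}}$.

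### 4.2 Making the number of discoveries follow a null p-value

Insert an additional live null at position $x$, in a uniformly chosen fold. Let $R(x)$ be the number of rejections when this null affects the $\xi_{g\ell}$ through its position but is counted at every level. Under the actual rule it is rejected exactly when $x\le R(x)$, and then $R=R(x)$. Given the picks, the live nulls form a Poisson process of total rate $\alpha$. Mecke's formula therefore gives

$$
\mathrm{FDR}_{\mathrm{red}}=\alpha\,\mathbb E[\mathcal I],\qquad \mathcal I=\int_0^\infty\frac{\mathbf 1\{x\le R(x)\}}{R(x)}\,dx. \tag{5}
$$

If $R(x)$ is constant, then $\mathcal I=1$, as for ordinary BH. One sensor can make $R(x)$ jump from 1 to 2 near $x=1$, giving $\mathcal I\approx3/2$. This leads to Theorem 2. Many sensors and rungs can make $R(x)\approx x$ over an interval $[a,b]$, giving $\mathcal I\gtrsim\log(b/a)$. This leads to Theorem 3. The proofs are in Supplement S3.

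## 5 Discussion

The finite-sample guarantee for censored cross-weighting does not extend to Grenander weights, and dividing the nominal level by a constant does not repair it. For fixed $K$ and a small target $q$, running the procedure at a level asymptotic to $q/\log(1/q)$ suffices. Any fixed multiple greater than one of that level fails for some number of bins.

The excess that we prove at conventional levels is a few per cent of $\alpha$, and the examples with large inflation are carefully tuned. Our results are therefore compatible with good behavior on typical data. An analyst who needs an exact guarantee can use the censored or Benjamini–Yekutieli versions of IHW.

We do not know whether the inflation stays bounded when all p-value distributions are concave. In the two-groups model, the worst-case constant is located only between $1/2$ and $1$. Our lower bounds also do not cover implementations that tune a total variation constraint from the data.

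## Supplement S1: The Poisson limit

### S1.1 Standard facts

We use three facts about a Poisson process $\Pi$ with intensity measure $\nu$ (Takács, 1967; Last and Penrose, 2017).

- *Mecke's formula.* For $h\ge0$, $\mathbb E\sum_{x\in\Pi}h(x,\Pi)=\int\mathbb E\,h(x,\Pi\cup\{x\})\,\nu(dx)$.
- *Harris's inequality.* Two events that are both preserved by deleting points are nonnegatively correlated.
- *Ballot identities.* Let $N$ be the counting function of a process on $(0,\infty)$ with rate $\mu$. For $c>\mu$, $\mathbb P[N(u)\le cu\text{ for all }u]=1-\mu/c$. For $\mu<1$, $\mathbb P[N(j)<j\text{ for all integers }j\ge1]=1-\mu$.

### S1.2 Proof of Lemma 1

We start with three observations.

(i) For each $T$, the labelled points with positions in $[0,T]$ converge in total variation to those of the limit experiment. This follows from Poisson approximation, since the fold labels of boundedly many hypotheses are asymptotically independent and uniform.

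(ii) Fix $\varepsilon>0$. Consider the event that every cell has at most $(\alpha/K+\varepsilon)u$ points in $[0,u]$, for all $u\ge T$. Its probability tends to one as $T\to\infty$, uniformly in large $m$ and in the limit experiment. This follows from Chebyshev's inequality along a fine geometric sequence of values of $u$.

(iii) We have $n_{g\ell}=(1+o_{\mathbb P}(1))\,m/(GK)$.

Substitute $t_g=\alpha Gu_g/m$ in (2). By (iii), the result is (3) for the finite-sample counting functions, with each term multiplied by a factor $1+o_{\mathbb P}(1)$. The comparison in (1) becomes $Y_i\le rW_i/G$.

Given $\delta>0$, choose $\lambda_0\in(\kappa\alpha,\kappa)$ as follows. With probability at least $1-\delta$, in every fold of the limit experiment, the faces steeper than $\lambda_0$ have total length greater than $U$. Take $K\varepsilon<\min(\lambda_0-\kappa\alpha,1-\alpha)$, and take $T$ such that the event in (ii) has probability at least $1-\delta$.

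On that event, $N_g^{-\ell}(u)<\lambda_0u$ for $u\ge T$, so the faces steeper than $\lambda_0$ are determined by the points in $[0,T]$. Also $Q(r)\le(\alpha+K\varepsilon+o_{\mathbb P}(1))r+O(T)$, so $R$ is bounded by a constant with probability tending to one.

Use (i) to couple the experiments on a window that contains $[0,T]$ and all thresholds up to this bound. The steep faces then agree. The greedy solution is continuous in the factors $1+o_{\mathbb P}(1)$, because the slopes are distinct, differ from $\kappa$, and the last face used has slope below $\kappa$. Thus $W_i/G$ converges to the share of its cell.

Almost surely no point lies on a threshold $rs_{g\ell}$, since positions have densities and shares depend only on other folds. The rejections therefore agree with probability at least $1-3\delta-o(1)$. Letting $\delta\to0$ proves the lemma.

IHW-Storey divides the weights in fold $\ell$ by

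$$\frac{\max_{i\in I_\ell}W_i+\sum_{i\in I_\ell}W_i\mathbf 1(P_i>\tau')}{|I_\ell|(1-\tau')},$$

for a fixed $\tau'\in(0,1)$. The weights are constant on cells and at most $G+o_{\mathbb P}(1)$, so this quantity tends to one in probability. The limit is unchanged. ∎

## Supplement S2: Proof of Theorem 1

We work in the limit experiment. Call a point *small* if its position is at most 2. Its *rank* is the least integer $r\ge1$ at which it is counted. Only small points can have rank 1 or 2. The shares of a fold sum to one and are independent of its nulls, so

$$\mathbb E[\text{number of nulls of rank }1]=\alpha. \tag{6}$$

**Two small points in different folds.** Suppose there are exactly two small points. The first is at $x/\kappa$ in cell $(g,\ell)$ and the second at $y/\kappa$ in cell $(h,\ell')$, with $\ell\ne\ell'$ and $x,y\in(0,1)$. Write the other positions as $2+w/\alpha$, where the $w$ form unit-rate Poisson processes that do not depend on $\alpha$.

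Fold $\ell$ sees a face in bin $h$ of length $y/\kappa$ and slope $\kappa/y>\kappa$. The next face in each bin has length of order $1/\alpha$ and slope $\alpha(\sigma+o(1))$. Here $\sigma$ is the initial slope of the majorant of the $w$-points seen in that bin.

Let $\Gamma$ be the bin with the largest $\sigma$, and define $\Gamma'$ likewise for fold $\ell'$. Neither depends on $x,y,g,h$. The greedy rule takes the first face and part of the next face in bin $\Gamma$, and $\kappa U\to1$. The shares of the two points therefore converge, as $\alpha\to0$, to

$$
s=y\,\mathbf 1(g=h)+(1-y)\,\mathbf 1(g=\Gamma),\qquad s'=x\,\mathbf 1(g=h)+(1-x)\,\mathbf 1(h=\Gamma').
$$

In this limit the points are counted at level $r$ when $x\le\kappa rs$ and $y\le\kappa rs'$, respectively. Let $A_{gh}$ be the area of the set of $(x,y)\in(0,1)^2$ where both have rank 2, minus the area where both have rank 1. It vanishes except in four cases.

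1. *$g=h$, and neither $\Gamma$ nor $\Gamma'$ equals $g$.* Then $(s,s')=(y,x)$, and the points cannot both have rank 1. Since $K\ge4$ gives $2\kappa^2\ge1$, both have rank 2 exactly when $\kappa<x/y<1/\kappa$. Thus $A_{gh}=1-\kappa$.

2. *$g=h=\Gamma=\Gamma'$.* Then $s=s'=1$, and $A_{gh}=(1-\kappa)^2-\kappa^2=1-2\kappa$.

3. *$g=h$, and exactly one of $\Gamma,\Gamma'$ equals $g$.* By symmetry take $(s,s')=(1,x)$. Then
$$A_{gh}=\int_\kappa^1(1-\kappa x)\,dx-\int_0^\kappa\kappa x\,dx=1-\tfrac32\kappa .$$

4. *$g=\Gamma$, $h=\Gamma'$ and $g\ne h$.* Then $(s,s')=(1-y,1-x)$. Both ranks are at most 2 on the quadrilateral with vertices $(0,0),(1,0),(c,c),(0,1)$, where $c=2\kappa/(1+2\kappa)$. It has area $c$ and contains the two triangles, each of area $\kappa/2$, on which a given point has rank 1. Inclusion–exclusion gives $A_{gh}=c-\kappa$.

If $\Gamma=\Gamma'$, there are $G-1$ pairs $(g,h)$ of type 1 and one of type 2, with total $G/K-\kappa$. Otherwise there are $G-2$ of type 1, two of type 3 and one of type 4, with total $G/K-2\kappa+c=\Delta$. Since $c<\kappa$, in both cases

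$$\sum_{g,h}A_{gh}\ge\Delta. \tag{7}$$

**Part (a).** By (6), $\mathrm{FDR}_\infty-\alpha=\mathbb E[\psi]$, where $\psi=\mathbf 1(R\ge1)-Q(1)$. We have

$$\mathbb P[R\ge3]\le\sum_{r\ge3}\mathbb P[\mathrm{Poisson}(G\alpha r)\ge r]=O(\alpha^3).$$

Configurations with three or more small points also contribute $O(\alpha^3)$. Outside these events, $\psi=0$ unless there are exactly two small points. In that case $\psi$ is $1$ if both have rank 2, $-1$ if both have rank 1, and $0$ otherwise.

If the two points lie in the same fold, their shares do not depend on their positions. The positions of rank 1 and of rank 2 then form intervals of equal length, and the contribution is zero.

For different folds, a point with $x>1$ or $y>1$ cannot have rank 1. Restricting to the unit square therefore gives a lower bound. Each cell has intensity $\alpha/(\kappa K)$ in the variable $x$, and there are $\binom K2$ pairs of folds. Bounded convergence and (7) give

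$$\mathbb E[\psi]\ge\binom K2\Big(\frac{\alpha}{\kappa K}\Big)^2(\Delta+o(1))=\frac{\Delta}{2\kappa}\alpha^2+o(\alpha^2).$$

**Part (b).** The non-null is at $y/\kappa$ with $y$ uniform on $(0,1)$. By symmetry we may take its bin $h$ to be uniform on $[G]$. Let $\psi$ be $V/(R\vee1)$ minus the number of nulls of rank 1, so that again $\mathrm{FDR}_\infty-\alpha=\mathbb E[\psi]$.

The events that $R\ge3$ or that at least two nulls are small contribute $O(\alpha^2)$. Outside them, $\psi=0$ unless exactly one null is small. If that null has rank $i$ and the non-null has rank $j$, then

$$\psi=\tfrac12\{\mathbf 1(i=2)-\mathbf 1(i=1)\}\,\mathbf 1(j\le2).$$

As before, a null in the same fold contributes zero, and one with $x>1$ contributes a nonnegative amount. On the unit square, the terms $(i,j)=(2,1)$ and $(1,2)$ cancel after summing over $g,h$ and taking expectations, by exchanging the two points. The remaining terms give $\frac12\sum_{g,h}A_{gh}$ in the limit.

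The other $K-1$ folds have total null intensity $\alpha\,dx$ in each bin, and each $h$ has probability $1/G$. By (7), $\mathbb E[\psi]\ge\alpha\Delta/(2G)+o(\alpha)$. ∎

## Supplement S3: Proofs for the worst-case FDR

### S3.1 Proof of Lemma 2

For a large number $B$, take the following design.

| Bin | Points | Positions |
|---|---|---|
| each $g\le M$ | $\lfloor2(\beta-\alpha)B\rfloor$ decoys | uniform on $[2B,2B+1]$ |
| each $g\le M$ | the sensors of that bin | $p/B$ |
| $M+1$ | $\lfloor(1-\beta)B\rfloor$ ballast points | uniform on $[\sqrt B,\sqrt B+1]$ |
| $M+1$ | the rungs | $\rho/\sqrt B$ |

Any further bins contain only nulls. The assertions below hold with probability tending to one as $B\to\infty$.

**The long faces.** Fix $\ell$ and $g\le M$, and put $T_{g\ell}=N_g^{-\ell}(2B+1)=2\lambda B+O_{\mathbb P}(\sqrt B)$. Let $\tilde\xi_{g\ell}$ maximize $N_g^{-\ell}(u)-\lambda u$ over $u<2B$.

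The sensors lie within $O(1/B)$ of zero. Hence $\tilde\xi_{g\ell}=\xi_{g\ell}$ if $\xi_{g\ell}>0$, and $\tilde\xi_{g\ell}=O(1/B)$ otherwise. Almost surely no face of the null process has slope exactly $\lambda$, so this maximizer is unchanged when $\lambda$ is perturbed by $o_{\mathbb P}(1)$.

Let $\lambda_{g\ell}$ be the largest slope of a chord of $N_g^{-\ell}$ from $\tilde\xi_{g\ell}$ to some $u\ge2B$. For any $\lambda'\in(\kappa\alpha,\lambda)$, we have $N_g^{-\ell}(2B+1+v)\le T_{g\ell}+\lambda'v+O_{\mathbb P}(1)$ uniformly in $v\ge0$. Therefore

$$\lambda_{g\ell}=\frac{T_{g\ell}}{2B}+O_{\mathbb P}(1/B)=\lambda+o_{\mathbb P}(1).$$

By the stability of the maximizer, this chord lies on a supporting line. It is thus a face, of length at least $2B-O_{\mathbb P}(1)$.

**The shares.** Let $\pi(\ell)$ maximize $\lambda_{g\ell}$ over $g\le M$, and let $\lambda^*$ be the maximum. The faces steeper than $\lambda^*$ cover:

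- $[0,\tilde\xi_{g\ell}]$ in each bin $g\le M$;
- $[0,\sqrt B+O_{\mathbb P}(1)]$ in bin $M+1$, with total rise $\kappa(1-\beta)B+o_{\mathbb P}(B)$;
- an interval of length $O_{\mathbb P}(1)$ in each further bin.

The greedy rule takes all of them and continues along the long face in bin $\pi(\ell)$. It stops when $\kappa U=\kappa(1-\beta)B+\lambda U+o_{\mathbb P}(B)$. This gives $U=B+o_{\mathbb P}(B)$, before the end of that face. Hence, in probability,

$$
s_{\pi(\ell)\ell}\to1,\qquad Bs_{g\ell}-\xi_{g\ell}\to0\quad(g\le M,\ g\ne\pi(\ell)),\qquad \sqrt B\,s_{M+1,\ell}\to1. \tag{8}
$$

All remaining shares tend to zero.

**The picks.** By the central limit theorem, the variables $(T_{g\ell}-2\lambda B)/\sqrt{2B}$ have a joint Gaussian limit with independent rows. They are asymptotically independent of the sensors, the rungs and the nulls in any bounded window, and hence of the $\xi_{g\ell}$.

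In the fixed version, the limiting variance and the covariance between two folds are

$$\kappa\alpha+\frac{(\beta-\alpha)(K-1)}{K^2}\qquad\text{and}\qquad \frac{\alpha(K-2)}K-\frac{\beta-\alpha}{K^2}.$$

In the mixture version they are $\kappa\beta$ and $\beta(K-2)/K$. The ratios give (4).

**Tightness of $R$.** Fix a small $\varepsilon>0$. Sensors and rungs contribute $O_{\mathbb P}(1)$ to $Q(r)$. Nulls contribute at most $(\alpha+\varepsilon)r+O_{\mathbb P}(1)$, uniformly in $r$, because each fold's shares sum to one.

By (8), ballast is counted only if $r\ge(1-\varepsilon)B$, and it contributes at most $(1+\varepsilon)(1-\beta)B$. Decoys in cell $(g,\ell)$ are counted only if $rs_{g\ell}\ge2B$. They then number at most $(1+\varepsilon)(\beta-\alpha)rs_{g\ell}/K$. Altogether $Q(r)\le(\theta+O(\varepsilon))r+O_{\mathbb P}(1)$, where

$$
\theta=\begin{cases}\alpha,& r<(1-\varepsilon)B,\\ 1-\beta+\alpha,&(1-\varepsilon)B\le r<2B,\\ (1+\beta)/2,& r\ge2B.\end{cases}
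$$

Since $\alpha<\beta<1$, all three values are below one. Hence $R=O_{\mathbb P}(1)$.

For bounded $r$, (8) turns the rule $y\le rs_{g\ell}$ into the counting rule of Definition 3, apart from ties of probability zero. So $(V,R)$ converges in distribution, and the FDR converges. ∎

### S3.2 Proof of Theorem 2

Use the fixed version with $M=2$, $\lambda=1/3$, no rungs, and one sensor in bin 1 with $p$ uniform on $(1.96,2)$. Let $E$ be the event that the inserted null's fold picks bin 1 and the sensor's fold picks bin 2.

Outside $E$, the inserted null does not affect whether the sensor is counted. Then $R(x)$ is constant and $\mathcal I=1$. The two folds differ with probability $\kappa$, so the bivariate normal orthant formula gives

$$\mathbb P[E]=\kappa\,\frac{\arccos\varrho}{2\pi}.$$

Condition on picks and fold labels in $E$. Let $L(r)$ count the other live nulls in $[0,r]$; this is a Poisson process of rate $\alpha$. Put $R_2=\max\{r\in\mathbb N:2+L(r)\ge r\}$. Then $1\le R(x)\le R_2$ for all $x$.

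A point inserted at $x<1/\lambda=3$ forces the maximizer of $N(u)-\lambda u$ to be at least $x$. For $1\le x<3$ the sensor is therefore counted at every level $r\ge2$, and $R(x)=R_2$. It follows that

$$\mathcal I\ge\min(R_2,3)/R_2 .$$

Let $N$ count the other nulls in bin 1 seen by the sensor's fold. Let $A$ be the event that $R_2=2$ and $N(u)\le\lambda(u-1)_+$ for all $u$. On $A$, inserting a point at $x<1$ makes the maximizer equal to $x$. So $R(x)=1$ for $x<p/2$ and $R(x)=2$ for $p/2\le x\le2$, which gives $\mathcal I=1+p/4\ge1.49$. Combining the two bounds,

$$\mathcal I-1\ge0.49\cdot\mathbf 1(A)-(1-3/R_2)_+ .$$

We have $R_2=r$ exactly when $L(r)=r-2$ and $L(r+j)-L(r)<j$ for all $j\ge1$. The ballot identity gives

$$\mathbb P[R_2=r]=(1-\alpha)e^{-\alpha r}\frac{(\alpha r)^{r-2}}{(r-2)!}.$$

Both conditions defining $A$ are preserved by deleting nulls. By Harris's inequality and the ballot identities, for $\alpha\le0.1$,

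$$\mathbb P[A]\ge(1-\alpha)e^{-2\alpha}\cdot e^{-\kappa\alpha}(1-3\kappa\alpha)\ge0.63\,e^{-0.3}>0.466 .$$

The variable $R_2$ is stochastically increasing in $\alpha$. At $\alpha=0.1$, $\mathbb P[R_2=4]<0.0483$ and $\mathbb P[R_2\ge5]<0.0149$. Thus $\mathbb E(1-3/R_2)_+<0.027$, and $\mathbb E[\mathcal I\mid E]>1.2$. By (5),

$$\mathrm{FDR}_{\mathrm{red}}>\alpha\Big(1+\frac{\kappa\arccos\varrho}{10\pi}\Big).$$

In (4), $\varrho$ is increasing in $\alpha$ for fixed $\beta$ and is less than one. Evaluating it at $\alpha=0.1$ gives $c_K>0$. For $K=5$ we have $\beta=5/12$, $\varrho<0.37$ and $\arccos\varrho>1.19$, so the factor exceeds $1.03$. Lemmas 1 and 2 transfer the strict inequality to a design and all large $m$. ∎

### S3.3 Proof of Theorem 3

Let $M=G-1\ge K$, fix $\varepsilon\in(0,1)$, and let $\alpha$ be small. Put

$$
D=\log\frac1\alpha,\qquad b=\frac1{\alpha D},\qquad\lambda=\frac1b,\qquad J=\begin{cases}D^2&\text{(fixed)},\\ D\sqrt b&\text{(mixture)},\end{cases}\qquad a=JD^2 .
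$$

Then $\lambda\in(\kappa\alpha,\kappa)$. Moreover, $\log(b/a)/D$ tends to $1$ in the fixed version and to $1/2$ in the mixture version.

**Sensors and rungs.** A list *with profile* $\Phi$ has the values $\Phi^{-1}(j-\eta_j)$, $1\le j\le\lfloor\sup\Phi\rfloor$, where the $\eta_j$ are independent and uniform on $(0,1)$. The number of values up to $v$ is then within one of $\Phi(v)$. In the mixture version, this count is a Poisson process whose mean function is within one of $\Phi$.

In each bin $g\le M$, take sensors with profile

$$S(v)=J\log v\qquad(1\le v\le b^2),$$

constant outside this interval. Write $S^*=2J\log b$. Take rungs with profile

$$\Lambda(r)=r-S^*-2\kappa J(\log r-\varepsilon)\qquad(a\le r\le b),$$

linear from zero on $[0,a]$ and constant beyond $b$. This profile is positive and increasing on $(0,b]$, because $JD=o(a)$.

**A good event.** Let $\mathcal A$ be the event that the following hold before the null is inserted.

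1. The $K$ folds pick distinct bins.
2. Each bin $g\le M$ has at most $\lambda(u-b)_+/2$ nulls in $[0,u]$, for all $u$.
3. In each cell of these bins, the number of sensors with $p\le v$ is within $\varepsilon J/(8K)$ of $S(v)/K$, for all $v$. The number of rungs with $\rho\le r$ is within the same distance of $\Lambda(r)$, for all $r$.

By the ballot identity, condition 2 has probability $\{e^{-1/D}(1-2/D)\}^M\to1$. By Kolmogorov's maximal inequality, the sensor errors in condition 3 are $O_{\mathbb P}(\sqrt{JD})$. The rung error is at most one in the fixed version and $O_{\mathbb P}(\sqrt b)$ in the mixture version. All these errors are $o_{\mathbb P}(J)$.

For condition 1, note that $\alpha/\beta\to0$. So $\varrho$ tends to $\varrho_0=-1/(K-1)$ in the fixed version and equals $\varrho_0=(K-2)/(K-1)$ in the mixture version. Let $c_{G,K}$ be the smaller of the probabilities of distinct picks at these two correlations. Having unique and distinct picks is an open condition on $Z$, so $\liminf\mathbb P[\mathcal A]\ge c_{G,K}$.

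Consider the array with entries $\mathbf 1(g=\ell)-1/K$ for $g\le K$ and zero for $g>K$. It has distinct picks and lies in the support of both Gaussian laws. Hence $c_{G,K}>0$.

Two folds can pick the same bin only if

$$\max_g(Z_{g\ell}+Z_{g\ell'})=\max_gZ_{g\ell}+\max_gZ_{g\ell'}.$$

After division by $\sqrt{2\log M}$, the left side converges in probability to $\sqrt{2+2\varrho_0}<2$ as $M\to\infty$, and the right side converges to $2$. Hence $c_{G,K}\to1$.

**The number of discoveries.** On $\mathcal A$, insert a live null at $x\in[a,e^{-3\varepsilon}b]$ in fold $\ell$. Since $\lambda x<1$, condition 2 gives $\xi_{\pi(\ell)j}=x$ for every $j\ne\ell$. All the other $\xi_{gj}$ are zero.

The sensors counted at level $r$ are thus of two kinds. The $K$ picked cells contribute all their sensors. The other $K-1$ cells of bin $\pi(\ell)$, none of which is picked, contribute those with $p\le rx$. Counting the inserted null at every level,

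$$
Q(r)=1+L(r)+\Lambda(r)+S^*+\kappa S(rx)+\mathrm{err}(r). \tag{9}
$$

Here $L(r)\le M\lambda(r-b)_+/2$ counts the other live nulls. The error has $2K$ terms, so $|\mathrm{err}(r)|\le\varepsilon J/4\le\varepsilon\kappa J/2$. For $a\le r\le b$, (9) becomes

$$Q(r)-r=1+\kappa J\{\log(x/r)+2\varepsilon\}+\mathrm{err}(r).$$

This is positive at $r=x$. Since $Q$ is nondecreasing, the integer $r=Q(x)$ satisfies $Q(r)\ge r$, and so $R(x)\ge x$.

For $e^{3\varepsilon}x\le r\le b$, the same expression is at most $1-\varepsilon\kappa J/2<0$. Beyond $b$, the upper bound on $Q(r)-r$ given by (9) has derivative at most $M\lambda/2+J/b-1<0$, so it stays negative. Therefore

$$x\le R(x)\le e^{3\varepsilon}x .$$

**Conclusion.** By (5),

$$\mathrm{FDR}_{\mathrm{red}}\ge\alpha\,\mathbb P[\mathcal A]\,e^{-3\varepsilon}\{\log(b/a)-3\varepsilon\}.$$

By Lemmas 1 and 2, this bounds $\mathrm{FDR}^{\mathrm{ind}}(\alpha,G)$ from below in the fixed version, and $\mathrm{FDR}^{\mathrm{mix}}(\alpha,G)$ in the mixture version. Letting $\alpha\to0$ and then $\varepsilon\to0$ gives the two lower bounds. Letting $G\to\infty$ and applying Proposition 1 gives the final assertion. ∎
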